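# On Optimization with Unknown Test Sets: Building Blocks, Exchange Sets, and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a mixed-integer program with $m$ integer first-stage variables. Suppose we are told that the vectors of its Graver test set have at most $M$ different non-zero first-stage parts, with entries at most $\Gamma$ in absolute value. We show that the program can be solved without computing these parts. The number of second-stage problems needed is quasi-polynomial in $m$, $M$, and $\Gamma$, times a polynomial in the input length. Computing the parts themselves is NP-hard, even if $M$ and $\Gamma$ are polynomially bounded. The proof rests on an algorithm that minimizes a function with an exchange property whose exchange directions are unknown but bounded in number and size.

## Introduction

A test set provides an improving direction for every non-optimal solution of an integer program. Graver's test set [7] does so for all costs and right-hand sides at once, and it is usually far too large to be listed. Hemmecke [9] observed that its vectors can often be assembled from few *building blocks*. Once the first-stage building blocks are known, an improving vector is found by solving one second-stage problem for each of them.

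The expensive step is to obtain these blocks. The completion procedures in [9] either carry along all second-stage blocks, which can be exponentially more numerous, or repeatedly test whether a polyhedron is the Minkowski sum of two others. Section 6.1 of [9] asks how this effort can be avoided. We show that for optimization the blocks need not be obtained at all. Bounds on their number and on their entries suffice.

To be precise, let $A=(A_1|A_2)$ be an integer matrix with $d=m+n_1+n_2$ columns, let $b$ be rational, and let $\mathbb Y=\mathbb Z^{n_1}\times\mathbb R^{n_2}$. We consider

$$(\mathrm P):\qquad \min\{f(x,y): A_1x+A_2y=b,\ x\in\mathbb Z^m,\ y\in\mathbb Y\}.$$

The objective is assumed to be *admissible*. This means $f(z)=\sum_i f_i(z^{(i)})$, where each $f_i$ is convex, piecewise linear with explicitly given rational data, and tends to $+\infty$ in both directions. Mixed-integer linear programs with finite bounds can be written in this form (Remark 3.3). By $\langle I\rangle$ we denote the input length. A *second-stage problem* asks to minimize an admissible function over $\{y\in\mathbb Y:A_2y=b'\}$.

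As usual, $u\sqsubseteq v$ means that $u^{(i)}v^{(i)}\ge0$ and $|u^{(i)}|\le|v^{(i)}|$ for all $i$.

**Definition 0.1** *(First-Stage Building Blocks)*
*Let $K=\{z\in\mathbb Z^m\times\mathbb Y:Az=0\}$. By $\mathcal U(A_1|A_2)$ we denote the set of all $u\ne0$ for which some $(u,v)$ is $\sqsubseteq$-minimal in $K\setminus\{0\}$.*

**Theorem 0.2** *Suppose that, together with $(\mathrm P)$, we are given positive integers $M$ and $\Gamma$ such that $\mathcal U(A_1|A_2)$ has at most $M$ elements, all with entries at most $\Gamma$ in absolute value. Let $N=2mM\Gamma$. Then a deterministic algorithm solves $(\mathrm P)$ in time*
$$\langle I\rangle^{O(1)}\,N^{O(\log^3N)},$$
*where the solution of a second-stage problem of polynomial size counts as one step.*

Nothing else is assumed about $A_2$. Three cases deserve mention.

- In a two-stage stochastic program with integer first stage and mixed-integer recourse, each second-stage problem splits into one problem per scenario.
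- If $y$ is continuous, the second-stage problems are linear programs, and $\mathcal U(A_1|A_2)$ consists of the non-zero vectors of the set $\mathcal G_{\mathbb Z}(A)$ from [9, Section 2.4]. The time bound then holds without an oracle.
- For pure integer programs the theorem can be applied recursively, which also removes the oracle. This is our second result.

The *column graph* of $A$ joins two variables if they occur in a common row.

**Theorem 0.3** *Let $f$ be admissible. Suppose we are given a tree decomposition of the column graph of $A$, with bags of any size, and positive integers $M$ and $\Gamma$. Assume that the vectors of the Graver basis of $A$ have entries at most $\Gamma$ in absolute value and at most $M$ non-zero restrictions to each bag. Then $\min\{f(z):Az=b,\ z\in\mathbb Z^d\}$ can be solved in time $L^{O(\log^4L)}$, where $L=\langle I\rangle M\Gamma$.*

Both theorems follow from a statement in which no matrix appears. A sum is *conformal* if every summand is $\sqsubseteq$ the total. For a lattice $\Lambda\subseteq\mathbb Z^m$, the Graver basis $\mathcal G(\Lambda)$ is the set of $\sqsubseteq$-minimal vectors of $\Lambda\setminus\{0\}$. A *box* is a set $\{x\in\mathbb Z^m:l\le x\le u\}$ with integer bounds, and its side lengths are the numbers $u^{(i)}-l^{(i)}$. We read $x\prec y$ as "$x$ is better than $y$".

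**Definition 0.4** *(Exchange Set)*
*Let $B_0$ be a box and let $\prec$ be a strict total order on $\Lambda\cap B_0$. A set $C\subseteq\Lambda\setminus\{0\}$ is an exchange set if for all $x,y\in\Lambda\cap B_0$ there is a conformal sum $y-x=g_1+\dots+g_r$ with $g_j\in C$ such that*
$$x+g_j\prec x\quad\text{or}\quad y-g_j\prec y\qquad\text{for every } j.\tag{E}$$
*We fix one such sum for each pair and call its summands the pieces of $(x,y)$.*

**Theorem 0.5** *Let $B_0\ni0$ have side lengths at most $R$, where $R\ge1$. Suppose that $\prec$ has an exchange set $C\supseteq\mathcal G(\Lambda)$ with at most $M$ elements and entries at most $\Gamma$ in absolute value. Given a basis of $\Lambda$, the box $B_0$, the positive integers $M$ and $\Gamma$, and an oracle for $\prec$, the best point of $\Lambda\cap B_0$ can be found with $R\,N^{O(\log^3N)}$ comparisons, where $N=2mM\Gamma$. The remaining work obeys the same bound up to a factor polynomial in the input length. The set $C$ is not part of the input.*

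Let us compare this with earlier work. If the Graver basis is given, separable convex integer minimization is polynomial, as shown by Hemmecke, Onn, and Weismantel [12] on the basis of [20]. Finiteness of the set of building blocks is due to Hemmecke and Schultz [9, 13] for two stages and to Aschenbrenner and Hemmecke [1] for more. Klein [15] gave explicit bounds, and Brand et al. [2] treated the two-stage mixed-integer case.

Algorithms that are not handed the blocks typically enumerate $(2\Gamma+1)^m$ candidates, or the corresponding number per bag of a tree decomposition [3, 5, 16]. Lenstra's algorithm [17] and Ligthart's recent method based on periodic convexity [18] also have running time bounds exponential in $m$. These bounds are preferable when $m$ is small. Ours stays quasi-polynomial for arbitrary $m$, as long as $M$ and $\Gamma$ are polynomial.

Condition (E) is modeled on the exchange axioms for M-convex and quasi M-convex functions of Murota and Shioura [19, 21], where the directions are known in advance. Our proof uses hitting sets in the manner of $\varepsilon$-nets [8]. The halving recursion is in the spirit of Fredman and Khachiyan [6], and the covering of an unknown set in logarithmically many rounds resembles boosting [22].

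**Example.** Let $k$ be a positive integer and $\pi$ a permutation, and consider the integer system
$$k\,(x^{(\pi(i))}-x^{(\pi(i+1))})+y_i+y_i'=0,\qquad i=1,\dots,m-1.$$
The Graver vectors of the row $(k\ 1\ 1)$ have first entry $0$ or $\pm1$ [9, Section 2.2]. Decomposing $x$ into the intervals of its level sets therefore shows that every first-stage block is, up to sign, the indicator vector of an interval in the order $\pi$. So we may take $M=m(m+1)$ and $\Gamma=1$. In contrast, enumeration tries $3^m$ vectors, and for $m\ge2$ there are more than $k$ second-stage blocks. Our algorithm does not have to recognize this structure. □

The paper is organized as follows. Section 1 collects the facts on Graver bases and exchange sets that we need. Section 2 proves Theorem 0.5, and Section 3 derives Theorems 0.2 and 0.3. Section 4 discusses limits of the method and open problems.

## 1 Graver Bases and Exchange Sets

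### 1.1 The Graver basis of a lattice

Every vector of $\Lambda$ is a conformal sum of vectors from $\mathcal G(\Lambda)$. If $\varphi$ is separable convex and $y-x=\sum_jg_j$ is conformal, then convexity in each coordinate gives the well-known inequalities [20]

$$\varphi(x+g_j)+\varphi(y-g_j)\le\varphi(x)+\varphi(y),\tag{1}$$

$$\sum_j\big(\varphi(x+g_j)-\varphi(x)\big)\le\varphi(y)-\varphi(x).\tag{2}$$

The procedure in the next lemma is Hemmecke's project-and-lift method, see [9, Section 7.3.1] and [10, 11]. We include a proof because we need its running time.

**Lemma 1.1** *From a basis of $\Lambda$ one can compute $\mathcal G(\Lambda)$ in time polynomial in the lengths of input and output.*

**Proof.** Let $\Lambda_j$ be the projection of $\Lambda$ onto the first $j$ coordinates. Lifting a vector of $\mathcal G(\Lambda_j)$ to $\Lambda$ and decomposing the lift shows that it is the projection of a vector of $\mathcal G(\Lambda)$. So the sets $\mathcal G(\Lambda_j)$ are no longer than the output. It suffices to pass from $\mathcal G(\Lambda_{j-1})$ to $\mathcal G(\Lambda_j)$. Let $\pi:\Lambda_j\to\Lambda_{j-1}$ be the projection.

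Let $z\in\mathcal G(\Lambda_j)$ with $\pi z\notin\mathcal G(\Lambda_{j-1})\cup\{0\}$. We claim that $\pi z=\pi g+\pi g'$ is a conformal sum of two non-zero vectors, with $g,g'\in\mathcal G(\Lambda_j)$.

Among all $g\in\Lambda_j$ with $\pi g\sqsubseteq\pi z$ and $\pi g\ne0,\pi z$, choose one that minimizes $\|g\|_1+\|z-g\|_1$. Replacing $g$ by a conformal summand with non-zero projection does not increase this value. So we may take $g\in\mathcal G(\Lambda_j)$. As $z$ is minimal, $g$ and $z-g$ have opposite signs in some coordinate. The same then holds for $g$ and some $g'\in\mathcal G(\Lambda_j)$ with $g'\sqsubseteq z-g$. The vector $g+g'$ has a smaller value than $g$, and $0\ne\pi(g+g')\sqsubseteq\pi z$. Hence $\pi(g+g')=\pi z$, as claimed.

Each non-zero vector of $\Lambda_{j-1}$ has at most two $\sqsubseteq$-minimal lifts, which are found from a Hermite normal form. We first accept the two generators of $\ker\pi$, if this kernel is non-zero. The initial candidates are the minimal lifts of $\mathcal G(\Lambda_{j-1})$. Candidates $z$ are processed by increasing $\|\pi z\|_1$, and $z$ is accepted if no accepted vector is $\sqsubseteq z$. For any two accepted vectors, possibly equal, with non-zero sign-compatible projections, the minimal lifts of the sum of these projections become candidates.

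A minimal lift outside $\mathcal G(\Lambda_j)$ has a Graver summand with strictly shorter projection. With the claim, induction on $\|\pi z\|_1$ shows that exactly $\mathcal G(\Lambda_j)$ is accepted. The number of candidates is $O(|\mathcal G(\Lambda)|^2)$. □

**Lemma 1.2** *Let $B_0$ have side lengths at most $R$. Given $\mathcal G(\Lambda)$, a point of $\Lambda\cap B_0$, and a box $B\subseteq B_0$, one can find a point of $\Lambda\cap B$, or decide that none exists, in at most $mR$ augmentation steps.*

**Proof.** We may assume $B\ne\emptyset$. Let $\varphi$ be the $\ell_1$-distance from $B$. It is separable convex, integer-valued, and at most $mR$ at the given point. If $\Lambda\cap B\neq\emptyset$ and $\varphi(x)>0$, then by (2) some vector of $\mathcal G(\Lambda)$ decreases $\varphi$ at $x$. □

### 1.2 Pieces and critical sets

For the rest of this section and in Section 2, the assumptions of Theorem 0.5 are in force. All boxes lie in $B_0$, and a *point* of a box always means a point that belongs to $\Lambda$. If a box contains $x$ and $y$, then it contains $x+g$ and $y-g$ for every piece $g$ of $(x,y)$.

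For $x\in\Lambda$, a set $U\subseteq\{1,\dots,m\}$, and a box $B$, let $\operatorname{opt}(x,U,B)$ be the best point of the box
$$\{y\in B:\operatorname{supp}(y-x)\subseteq U\},$$
if this box has a point. We do not require $x\in B$ here.

**Definition 1.3** *(Critical Set)*
*Let $x$ be a point of $B$. A set $U$ is critical for $(x,B)$ if it is inclusion-minimal with $\operatorname{opt}(x,U,B)\ne x$.*

Thus $x$ is the best point of $B$ exactly if no critical set exists.

**Lemma 1.4**
*(a) If $y$ is the best point of a box that contains the point $x$, then $x+g\prec x$ for every piece $g$ of $(x,y)$.*

*(b) Every critical set for $(x,B)$ is the support of some $g\in C$ with $x+g\in B$. In particular, there are at most $M$ of them.*

**Proof.** In (a), the point $y-g$ lies in the box, so the second alternative in (E) is excluded. For (b), apply (a) to $y=\operatorname{opt}(x,U,B)$. Any piece of $(x,y)$ improves $x$ and has its support in $U$. By minimality this support equals $U$. □

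**Lemma 1.5** *(Widening a Box)*
*Let $D'$ arise from the box $D$ by relaxing one bound by one unit, and let $y$ be the best point of $D$. Let $z\ne y$ be the best point of some box $E$ with $y\in E\subseteq D'$. Then $z-y\in C$.*

**Proof.** Let $i$ be the relaxed coordinate and let $g$ be a piece of $(y,z)$. By Lemma 1.4(a) we have $y+g\prec y$, so $y+g\in D'\setminus D$. Thus $y+g$ attains the new bound in coordinate $i$. Since $z\in D'$ and $g\sqsubseteq z-y$, this forces $g^{(i)}=(z-y)^{(i)}\ne0$. At most one summand of a conformal sum has this property. Hence there is only one piece. □

Throughout we put $p=\lfloor4\ln M\rfloor+1$.

**Lemma 1.6** *Consider at most $M$ subsets of a non-empty finite set $U$, each of size at least $|U|/4$. Then some $P\subseteq U$ with $|P|\le p$ meets all of them.*

**Proof.** By averaging, some element meets at least a quarter of the sets not yet met. Choose such an element repeatedly, and note that $M(3/4)^p<1$. □

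## 2 Minimization with an Unknown Exchange Set

Until Section 2.3 we assume that $B_0$ has side lengths at most $2\Gamma$, and that a point of $B_0$ and the set $\mathcal G(\Lambda)$ are known. A coordinate is *free* in a box if its side length is positive. We solve the following two tasks for $k=1,2,4,\dots$

- $\mathrm{Opt}_k$: Given a box with at most $k$ free coordinates, find its best point or report that it has none.
- $\mathrm{Crit}_k$: Given any box $B$ and a point $x$ of $B$, list all critical sets for $(x,B)$ of size at most $k$.

For $k=1$ both are solved by enumeration. In the reductions below, the work apart from the calls obeys the same bound as the number of calls, up to the cost of arithmetic.

### 2.1 Computation of best points

Fixing a few well-chosen coordinates eliminates all pieces of large support. We do not know which coordinates to fix, but we can afford to try all choices.

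**Proposition 2.1** *$\mathrm{Opt}_{2k}$ can be solved with $N^{O(p)}$ calls to $\mathrm{Opt}_k$ and $\mathrm{Crit}_k$.*

**Proof.** Let $B$ be the given box and $U$ its set of free coordinates. We may assume $U\neq\emptyset$. Call $P\subseteq U$ *good* if every $g\in C$ with $\operatorname{supp}(g)\subseteq U\setminus P$ has support of size at most $k/2$. Since $k/2\ge|U|/4$, Lemma 1.6 provides a good set with $|P|\le p$.

We run through all $P\subseteq U$ with $|P|\le p$ and all ways of fixing the coordinates in $P$. This gives $N^{O(p)}$ boxes $B'\subseteq B$. For each of them we compute a point of $B'$, if there is one, and this point will be the best one if $P$ is good. The best of all results is then the best point of $B$.

Find a point of $B'$ by Lemma 1.2. Choose boxes $D_0\subset D_1\subset\dots\subset D_s=B'$, where $D_0$ consists of that point and each step relaxes one bound by one unit. Then $s\le2m\Gamma$.

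Let $y$ be the point computed for $D_{j-1}$. To compute a point for $D_j$, set $z:=y$ and repeat the following step at most $M$ times:

> Look for a critical set $W$ for $(z,D_j)$ such that $V=\operatorname{supp}(z-y)\cup W$ has at most $k$ elements. If there is none, stop. Otherwise set $z:=\operatorname{opt}(y,V,D_j)$.

Every update makes $z$ strictly better, because it optimizes over a set containing $\operatorname{opt}(z,W,D_j)$.

Assume now that $P$ is good and, by induction, that $y$ is the best point of $D_{j-1}$. After each update we have $z-y\in C$ by Lemma 1.5, and hence $|\operatorname{supp}(z-y)|\le k/2$. By Lemma 1.4(b), every critical set for $(z,D_j)$ has size at most $k/2$ as well. So an update is possible whenever $z$ is not the best point of $D_j$. The updates run through distinct points of $y+C$, so no more than $M$ are possible. The final $z$ is therefore the best point of $D_j$. □

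### 2.2 Computation of critical sets

This is the main step. A critical set $U$ for $(x,B)$ is unknown, and no move inside a proper subset of $U$ improves $x$. We therefore force a few coordinates to move away from $x$, and we follow all the ways in which the resulting point can be improved.

Two facts make this work. First, the points that we follow are few, since each of them differs from $x$ by at most $p$ pieces. Second, if the search inside $U$ comes to a halt, then the current point differs from the best one by a single piece. For a suitable choice of the forced coordinates, most of $U$ has then been uncovered.

Fix a set $P\subseteq\{1,\dots,m\}$ with $|P|\le p$.

**Definition 2.2** *(Tame Sets and Width)*
*A set $U$ is tame if $|U|\le2k$ and every $g\in C$ with $\operatorname{supp}(g)\subseteq U\setminus P$ has support of size at most $k$. The width $w(B)$ of a box is the sum of its side lengths over the coordinates in $P$.*

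Subsets of tame sets are tame. By Lemma 1.6, every set of size at most $2k$ is tame for some $P$. Tameness occurs only in the analysis, and the algorithm never tests it.

**Algorithm 2.3** *(Procedure $\operatorname{list}(x,B)$)*

*Input:* a box $B$ and a point $x$ of $B$

*Output:* a family of critical sets for $(x,B)$ of size at most $2k$ that includes all tame ones

1. If $w(B)=0$, return the result of $\mathrm{Crit}_k$ for $(x,B)$.

2. Set $\mathcal V:=\emptyset$. For every $Q\subseteq\{1,\dots,m\}$ with $|Q|\le p$ and every $\varepsilon\in\{\pm1\}^Q$, put
$$B_Q:=\{y\in B:\varepsilon_i\,(y-x)^{(i)}\ge1\text{ for all }i\in Q\},\qquad Y:=\emptyset,$$
and carry out (a) and (b) below.

   To *visit* a set $V$ means the following. If $|V|>2k$, or if $y(V):=\operatorname{opt}(x,V,B_Q)$ does not exist, do nothing. Otherwise add $\operatorname{supp}(y(V)-x)$ to $\mathcal V$. If moreover $\operatorname{opt}(x,V,B)=x$, add $y(V)$ to $Y$.

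   (a) Visit every union of at most $p$ supports of vectors from $\mathcal G(\Lambda)$.

   (b) Process each point $y$ that enters $Y$ once, as follows. Consider every box $D$ with $y\in D\subseteq B_Q$ and $w(D)\le w(B)/2$ whose bounds outside $P$ are those of $B_Q$. For every $W\in\operatorname{list}(y,D)$, visit $\operatorname{supp}(y-x)\cup W$.

3. Form all unions of at most $\lceil\log_2(2m)\rceil$ members of $\mathcal V$. Return those that have size at most $2k$ and are critical for $(x,B)$.

A visit needs two calls to $\mathrm{Opt}_{2k}$. The test in step 3 needs $|U|+1$ such calls for a set $U$, one for $U$ and one for each $U\setminus\{i\}$. Only critical sets are returned, so every returned family has at most $M$ members.

**Lemma 2.4** *For every choice of $Q$ and $\varepsilon$ we have $|Y|\le(M+1)^p$.*

**Proof.** Let $y=y(V)$ be added to $Y$, and let $g$ be a piece of $(x,y)$. Both $x+g$ and $y-g$ lie in $B$ and differ from $x$ only in $V$.

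Since $\operatorname{opt}(x,V,B)=x$, the point $x+g$ is not better than $x$. By (E) we get $y-g\prec y$. Since $y=\operatorname{opt}(x,V,B_Q)$, it follows that $y-g\notin B_Q$. Hence there is some $i\in Q$ with
$$g^{(i)}=(y-x)^{(i)}\ne0 .$$
Each $i\in Q$ serves in this way for at most one piece. So $y-x$ is a sum of at most $p$ elements of $C$. □

**Lemma 2.5** *Algorithm 2.3 terminates and returns every tame critical set.*

**Proof.** We use induction on $w(B)$. Termination is clear, since recursive calls have smaller width.

Let $U$ be tame and critical for $(x,B)$. By Lemma 1.4(b), $U=\operatorname{supp}(g)$ for some $g\in C$ with $x+g\in B$. If $w(B)=0$, then $g$ vanishes on $P$. Tameness gives $|U|\le k$, and step 1 returns $U$.

Now let $w(B)>0$. Put $x^*=\operatorname{opt}(x,U,B)$ and $h=x^*-x$. By minimality of $U$ we have $\operatorname{supp}(h)=U$.

*Claim. For every non-empty $U_0\subseteq U$, the family $\mathcal V$ has a member $V'\subseteq U$ with $|U_0\setminus V'|<|U_0|/4$.*

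For $g\in C$ let
$$E_g=\{i\in U_0:g^{(i)}=h^{(i)}\}.$$
By Lemma 1.6 there is $Q\subseteq U_0$ with $|Q|\le p$ that meets every $E_g$ of size at least $|U_0|/4$. Let $\varepsilon_i$ be the sign of $h^{(i)}$, and consider the corresponding pass through step 2. We have $x^*\in B_Q$, and so $x^*=\operatorname{opt}(x,U,B_Q)$.

Write $h$ as a conformal sum of vectors from $\mathcal G(\Lambda)$. Select at most $p$ summands whose supports together contain $Q$. Adding them to $x$ gives a point of $B_Q$. So step 2(a) visits a set $V\subseteq U$ for which $y(V)$ exists. Among all such sets visited in this pass, in (a) or in (b), choose $V$ so that $y=y(V)$ is best.

If $y=x^*$, then $U\in\mathcal V$ and the claim holds. Otherwise $V\ne U$. As $U$ is critical, $\operatorname{opt}(x,V,B)=x$. Hence $y\in Y$, and $y$ is processed in step 2(b).

Let $g$ be a piece of $(y,x^*)$. Then $\operatorname{supp}(g)\subseteq U$ and $y+g\in B_Q$, and Lemma 1.4(a) gives $y+g\prec y$. Suppose that
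$$\sum_{i\in P}|g^{(i)}|\le w(B)/2 .$$
Let $D$ arise from $B_Q$ by restricting each coordinate $i\in P$ to the values between $y^{(i)}$ and $(y+g)^{(i)}$. This box is considered in step 2(b), and it contains $y$ and $y+g$. So some $W\subseteq\operatorname{supp}(g)$ is critical for $(y,D)$. Being a subset of $U$, the set $W$ is tame. By induction, $W\in\operatorname{list}(y,D)$. The algorithm therefore visits $\operatorname{supp}(y-x)\cup W\subseteq U$ and obtains a point better than $y$. This contradicts the choice of $V$.

Thus every piece $g$ of $(y,x^*)$ satisfies $\sum_{i\in P}|g^{(i)}|>w(B)/2$. The pieces are conformal, and both $y$ and $x^*$ lie in $B$, so these numbers add up to at most $w(B)$. Consequently there is just one piece, that is, $g:=x^*-y\in C$. From $y-x=h-g$ we get
$$E_g=U_0\setminus\operatorname{supp}(y-x).$$
Since $y\in B_Q$, this set does not meet $Q$. Hence it has fewer than $|U_0|/4$ elements, and $V'=\operatorname{supp}(y-x)$ proves the claim.

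Apply the claim first to $U_0=U$, and then repeatedly to the part of $U$ that is not yet covered. After at most $\lceil\log_2(2m)\rceil$ rounds, $U$ is a union of members of $\mathcal V$. So step 3 returns $U$. □

**Proposition 2.6** *$\mathrm{Crit}_{2k}$ can be solved with $N^{O(p\log N)}$ calls to $\mathrm{Crit}_k$ and $\mathrm{Opt}_{2k}$.*

**Proof.** Run Algorithm 2.3 for each of the at most $(m+1)^p$ sets $P$ and unite the results. By Lemma 2.5 this solves $\mathrm{Crit}_{2k}$.

Consider one call of the procedure. It has

- at most $(2m+1)^p$ choices of $(Q,\varepsilon)$,
- at most $(M+1)^p$ visits in step 2(a) for each choice, because $\mathcal G(\Lambda)\subseteq C$,
- at most $(M+1)^p$ points $y$ for each choice, by Lemma 2.4,
- at most $(2\Gamma+1)^{2p}$ boxes $D$ for each point, and at most $M$ sets $W$ for each box.

So it makes $N^{O(p)}$ visits and direct recursive calls, and $|\mathcal V|\le N^{O(p)}$. Step 3 tests $N^{O(p\log N)}$ unions. The width is at most $2m\Gamma$ and is at least halved in each recursive call. Hence the recursion has depth $O(\log N)$, and the bound follows. □

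### 2.3 Proof of Theorem 0.5

Compute $\mathcal G(\Lambda)$ by Lemma 1.1. For an ambient box with side lengths at most $2\Gamma$, let $T(k)$ bound the number of comparisons needed for $\mathrm{Opt}_k$ and for $\mathrm{Crit}_k$. Since $p=O(\log N)$, Propositions 2.1 and 2.6 give
$$T(1)\le N^{O(1)},\qquad T(2k)\le N^{O(\log^2N)}\,T(k).$$
After $\lceil\log_2m\rceil$ doublings we can find the best point of such a box with $N^{O(\log^3N)}$ comparisons.

For general $B_0$, grow the box $\{0\}$ into $B_0$ in at most $mR$ steps, each of which relaxes one bound by one unit. Let $y$ be the best point before a step. By Lemma 1.5, the best point after the step lies in $y+[-\Gamma,\Gamma]^m$. So each step is an instance of the case just treated. □

## 3 Solving the Optimization Problem without Building Blocks

We now show that the first-stage building blocks form an exchange set for the value function of $(\mathrm P)$. Large ranges of the variables are handled by the scaling method of Hochbaum and Shanthikumar [14], with the proximity argument of Cook et al. [4].

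### 3.1 Two stages

Write $C=\mathcal U(A_1|A_2)$, and let $\Lambda$ be the projection of $K$ onto the first-stage coordinates. Gaussian elimination and the Hermite normal form yield, in polynomial time, a basis of $\Lambda$ and a solution of the constraints of $(\mathrm P)$, if one exists [23].

The first assertion below is the mixed-integer positive sum property [9, Section 2.7].

**Lemma 3.1** *Every $z\in K$ is a finite conformal sum of vectors from $K$ whose first-stage parts lie in $C\cup\{0\}$. In particular, $\mathcal G(\Lambda)\subseteq C$.*

**Proof.** We use induction on the $\ell_1$-norm of the integer coordinates of $z$. If they all vanish, there is nothing to prove.

Otherwise the vectors $z'\in K$ with $z'\sqsubseteq z$ and with some non-zero integer coordinate form a non-empty compact set. Choose one of least $\ell_1$-norm. It is $\sqsubseteq$-minimal in $K\setminus\{0\}$, since in a conformal splitting one of the two parts would be a shorter vector of the same set. Now apply the induction hypothesis to $z-z'$.

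The second assertion follows by decomposing a lift of a vector of $\mathcal G(\Lambda)$. □

**Lemma 3.2** *Let $\bar z=(\bar x,\bar y)$ be feasible for $(\mathrm P)$, and let $\alpha$ be a positive integer. For $\xi\in\Lambda$ put*
$$F(\xi)=\min\{f(x,y):(x,y)\in\bar z+\alpha K,\ x=\bar x+\alpha\xi\}.$$
*Order $\Lambda$ by $F$, breaking ties lexicographically. Then $C$ is an exchange set on every box. A value of $F$, with a minimizer, is obtained from one second-stage problem.*

**Proof.** The minimum exists because $f$ is admissible. Let $z$ and $z'$ attain $F(\xi)$ and $F(\xi')$, and decompose $(z'-z)/\alpha$ by Lemma 3.1. The non-zero first-stage parts $g$ of the summands form a conformal decomposition of $\xi'-\xi$. Inequality (1), applied to $f$, gives
$$F(\xi+g)+F(\xi'-g)\le F(\xi)+F(\xi').$$
If neither $F(\xi+g)<F(\xi)$ nor $F(\xi'-g)<F(\xi')$, then equality holds in both places. One of $g$ and $-g$ is lexicographically negative, so (E) holds in this case too.

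Finally, let $\hat y$ be $\bar y$ with its continuous entries set to zero. The substitution $y=\hat y+\alpha y'$ with $y'\in\mathbb Y$ turns the evaluation of $F$ into a second-stage problem. □

**Proof of Theorem 0.2.** Let $\bar z$ be a feasible solution of polynomial size. Let $\rho\ge1$ bound the absolute values of its entries and of all breakpoints of $f$. Let $\kappa_1$ be the largest absolute slope of any $f_i$, and let $\kappa_0>0$ be the smallest absolute slope on any unbounded linear piece.

If $f(z)\le f(\bar z)$, then for every $i$
$$\kappa_0(|z^{(i)}|-\rho)\le f_i(z^{(i)})-\min f_i\le f(\bar z)-\sum_j\min f_j\le2d\rho\kappa_1 .$$
Hence
$$\|z\|_\infty\le\rho':=\rho\,(1+2d\kappa_1/\kappa_0).\tag{3}$$

Let $s$ be the least integer with $2^s>2\rho'$, and put $z_{s+1}=\bar z$. For $t=s,s-1,\dots,0$ we compute a minimizer $z_t$ of $f$ on $z_{t+1}+2^tK$. Then $z_0$ solves $(\mathrm P)$.

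We claim that in round $t$ there is a minimizer whose first-stage part differs from that of $z_{t+1}$ by at most $2^t\cdot2d\Gamma$ in every coordinate. For $t=s$ the difference is zero by (3).

For $t<s$, let $z^*$ be a minimizer that is closest to $z_{t+1}$ in the $\ell_1$-norm. By Carathéodory's theorem,
$$2^{-t}(z^*-z_{t+1})=\sum_j\lambda_jc_j$$
is a conformal sum of at most $d$ positive multiples of circuits of $A$. If $c_j$ has a non-zero first-stage part, we scale it to be the shortest non-zero vector of $K$ on its ray. It is then $\sqsubseteq$-minimal in $K\setminus\{0\}$, so its first-stage entries are at most $\Gamma$ in absolute value.

Suppose that $\lambda_j\ge2$ for such a circuit. Then $v=2^{t+1}c_j$ satisfies $v\sqsubseteq z^*-z_{t+1}$. The previous round gives $f(z_{t+1}+v)\ge f(z_{t+1})$, and so $f(z^*-v)\le f(z^*)$ by (1). Thus $z^*-v$ is a closer minimizer, which is a contradiction. All these coefficients are therefore smaller than $2$, and the claim follows.

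By the claim and Lemmas 3.1 and 3.2, round $t$ is one application of Theorem 0.5 with $\alpha=2^t$ and $B_0=[-2d\Gamma,2d\Gamma]^m$. There are $s+1\le\langle I\rangle^{O(1)}$ rounds. Only the integer coordinates of $z_{t+1}$ enter the second-stage problems, and they are bounded by (3). So these problems have polynomial size. □

**Remark 3.3** A linear objective $c^\intercal z$ with finite bounds $l\le z\le u$ is covered as follows. Assume that all data are integer, and put
$$f_i(\tau)=c^{(i)}\tau+\lambda\operatorname{dist}\big(\tau,[l^{(i)},u^{(i)}]\big).$$
Let $\Delta\ge1$ bound the absolute values of the subdeterminants of $A$, and let $\beta$ bound $\|z\|_1$ on $[l,u]$. Choose $\lambda>\|c\|_\infty(1+2\Delta\beta)$, which can be done with polynomial size.

For fixed integer variables, the minimizers of $f$ form a polytope. By Cramer's rule, the total violation $\delta$ of the bounds at a vertex of this polytope is either $0$ or at least $1/\Delta$. In the second case
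$$f\ge-\|c\|_\infty\beta+(\lambda-\|c\|_\infty)\delta>\|c\|_\infty\beta,$$
which exceeds the value of every solution within the bounds. So if such a solution exists, the minimizers of $f$ are exactly the optimal solutions of the bounded program. The matrix, and hence the set of building blocks, is unchanged.

### 3.2 Tree decompositions

**Proof of Theorem 0.3.** Every tree decomposition of a graph with $d$ vertices has a bag whose removal leaves components with at most $d/2$ vertices each. Apply Theorem 0.2 with the variables of such a bag as the first stage. Its hypotheses hold by assumption. Every second-stage problem splits into independent problems, one for each component. If the bag is empty, the problem itself splits in this way.

A Graver vector for one component, padded with zeros, is a Graver vector of $A$. So the component inherits the bounds $M$ and $\Gamma$ with respect to the restricted tree decomposition. We solve its problem recursively. The recursion has depth at most $1+\log_2d$.

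It remains to check that the numbers stay short. The substitutions in Lemma 3.2 multiply all slopes by the same power of two. Hence the ratio $\kappa_1/\kappa_0$ in (3) never increases. A particular solution obtained from the Hermite normal form depends linearly on the right-hand side, with coefficients of polynomial size. Therefore, from one level to the next, $\log\rho$ grows only by an additive term polynomial in the original input length. All new denominators are products of the scaling factors. Thus all subproblems have size polynomial in $\langle I\rangle$.

Each level therefore costs a factor $L^{O(\log^3L)}$, and there are $O(\log L)$ levels. □

## 4 Limits and Some Open Problems

One might hope to prove Theorem 0.2 by first computing the set of building blocks. This is impossible unless all problems in NP have quasi-polynomial algorithms. For related hardness results on Graver bases see [3].

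**Proposition 4.1** *Deciding membership in $\mathcal U(A_1|A_2)$ is NP-hard, even for pure integer programs with $m=1$ in which $M$ and $\Gamma$ are polynomially bounded.*

**Proof.** Take a digraph with $n$ vertices. Let $y$ range over its integer circulations, of arbitrary sign, and add the equation $x=\sum_ay^{(a)}$.

Let $(x,y)$ be a Graver vector with $x>0$. The vector $y$ is a conformal sum of signed cycles, and one of them has coordinate sum $\omega$ with $0<\omega\le n$. If $x\ge n$, then this cycle, with first-stage part $\omega$, is $\sqsubseteq(x,y)$ and hence equal to $(x,y)$. So $x\le n$ always holds, and $x=n$ forces $y$ to be a directed Hamiltonian cycle. Conversely, such a cycle gives a Graver vector with $x=n$.

Thus we may take $M=2n$ and $\Gamma=n$, and $n$ is a building block exactly if the digraph is Hamiltonian. □

**Proposition 4.2** *Let $\Lambda=\mathbb Z^m$, $B_0=\{0,1\}^m$, and $\Gamma=1$. A deterministic algorithm that is not given a bound $M$ and is always correct must examine all $2^m$ points, even for an order that has an exchange set of size $2m$.*

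**Proof.** Order the points by their coordinate sum, breaking ties lexicographically. The vectors $\pm e_i$ form an exchange set, and $0$ is the best point. If a non-zero point is never examined, we may move it to the front of the order. If $0$ is never examined, we may move it to the end. The algorithm does not notice either change. The new order has the exchange set $\{0,\pm1\}^m\setminus\{0\}$, since (E) always holds for the single piece $y-x$. □

So the bound $M$ cannot be dropped from the input of Theorem 0.5. Three questions are left open.

**Problem 4.3** *Can the quasi-polynomial factor in Theorem 0.2 be made polynomial?*

**Problem 4.4** *Our bounds depend on the value of $\Gamma$. Can $\Gamma$ be replaced by $\log\Gamma$?*

**Problem 4.5** *We count the building blocks $u$, whereas the connection set of [9] consists of the vectors $A_1u$. The two counts agree, apart from the zero vector, if $A_1$ has independent columns. Is there an analogue of Theorem 0.2 in terms of connection vectors for arbitrary $A_1$, given oracles for both $A_1$ and $A_2$?*

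## Conclusions

The decomposition of test sets was designed as a method with two phases: compute the building blocks, then optimize with them. The first phase is NP-hard even if there are few blocks. We have shown that it can be omitted. Bounds on the number and on the entries of the first-stage blocks suffice to optimize with quasi-polynomially many second-stage problems, however many first-stage variables there are. Beyond the lattice of first-stage differences, the search uses only the exchange condition (E), so it applies to every order that satisfies the hypotheses of Theorem 0.5.

## Bibliography

[1] M. Aschenbrenner and R. Hemmecke. Finiteness theorems in stochastic integer programming. *Foundations of Computational Mathematics* **7** (2007), 183–227.

[2] C. Brand, M. Koutecký, A. Lassota, and S. Ordyniak. Sometimes, convex separable optimization is much harder than linear optimization, and other surprises. arXiv:2111.08048.

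[3] D. Cifuentes and S. Onn. On the complexity of toric ideals. arXiv:1902.01484.

[4] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming* **34** (1986), 251–264.

[5] F. Eisenbrand, C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Levin, and S. Onn. An algorithmic theory of integer programming. arXiv:1904.01361.

[6] M. L. Fredman and L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms* **21** (1996), 618–628.

[7] J. E. Graver. On the foundations of linear and integer linear programming I. *Mathematical Programming* **9** (1975), 207–226.

[8] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry* **2** (1987), 127–151.

[9] R. Hemmecke. *On the Decomposition of Test Sets: Building Blocks, Connection Sets, and Algorithms.* Dissertation, Universität Duisburg, 2001.

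[10] R. Hemmecke. On the computation of Hilbert bases and extreme rays of cones. arXiv:math/0203105.

[11] R. Hemmecke. Exploiting symmetries in the computation of Graver bases. arXiv:math/0410334.

[12] R. Hemmecke, S. Onn, and R. Weismantel. A polynomial oracle-time algorithm for convex integer minimization. *Mathematical Programming* **126** (2011), 97–117.

[13] R. Hemmecke and R. Schultz. Decomposition of test sets in stochastic integer programming. *Mathematical Programming* **94** (2003), 323–341.

[14] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM* **37** (1990), 843–862.

[15] K.-M. Klein. About the complexity of two-stage stochastic IPs. *Mathematical Programming* **192** (2022), 319–337.

[16] M. Koutecký, A. Levin, and S. Onn. A parameterized strongly polynomial algorithm for block structured integer programs. In *Proceedings ICALP 2018*.

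[17] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research* **8** (1983), 538–548.

[18] K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330.

[19] K. Murota. *Discrete Convex Analysis.* SIAM, Philadelphia, 2003.

[20] K. Murota, H. Saito, and R. Weismantel. Optimality criterion for a class of nonlinear integer programs. *Operations Research Letters* **32** (2004), 468–472.

[21] K. Murota and A. Shioura. Quasi M-convex and L-convex functions: quasiconvexity in discrete optimization. *Discrete Applied Mathematics* **131** (2003), 467–494.

[22] R. E. Schapire. The strength of weak learnability. *Machine Learning* **5** (1990), 197–227.

[23] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, Chichester, 1986.
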